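# TWO RECORDS MISS A THIRD PROGRAM: A SHORT PROOF OF THE MINIMUM ORDER OF ALLOCATION FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that interrupts verification at random must tune its cutoffs from censored records. Anonymous (2027) shows that unbiased feedback for this task needs two independent records under the cost–second-moment criterion and three under its finite-batch version. We give a simpler proof. Both lower bounds come from one deterministic verifier with three programs, each hiding one bit. The allocation gradient couples two of the bits under the first criterion and all three under the second, while each record involves only one program. This replaces a degree lemma for mixtures and two separate families of random traces. We also prove the matching upper bounds and the linear-time formula from the definitions. A variant extends the three-record bound to every policy with nonzero score.

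## 1 INTRODUCTION

Suppose a policy chooses among three programs. We do not know how long the first one runs, or whether the other two pass. The best verification budget can depend on these facts jointly, because the runtime sets the price of a sample and the two outcomes set the policy gradient. After two executions, at least one fact is still unseen.

Anonymous (2027) studies budget allocation through the criteria $F=CM$ and $\Phi_n=C\{M+(n-1)\|\gamma\|^2\}$. Here $C$ is the mean cost of a record, $\gamma$ and $M$ are the mean and second moment of its gradient estimate, and $n$ is the batch size. The main result of that paper, its Theorem 5, gives unbiased linear-time feedback for $\nabla\Phi_n$. It also shows that $\nabla F$ requires two records and $\nabla\Phi_n$ requires three when $n>1$. Its lower-bound proof expands powers of a mixture distribution, bounds the degree of an estimator's mean, and builds a different mixture for each criterion.

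This note shows that the three-program situation already proves both lower bounds. It requires one partial derivative and the fact that two draws cannot cover three programs. Appendix A proves the whole theorem without using any result of the source paper.

## 2 DESIGNS, TRACE LAWS, AND CENSORED RECORDS

We use the model of Anonymous (2027) and condition on the history before a batch. A *design* consists of the following objects.

- A prompt distribution and a policy $\pi_\theta(a\mid x)$, with $\theta\in\mathbb R^d$ and score $\psi=\nabla_\theta\log\pi_\theta(a\mid x)$.
- A baseline $\beta(x)\in[0,1]$ and a stratum $h=h(x,a)\in[H]$.
- Checkpoints $0=b_0<\dots<b_K=B_\star$ and an overhead $c_0>0$.
- Survivals $s_{hk}=\exp(u_{hk})$ with $1\ge s_{h1}\ge\dots\ge s_{hK}\ge\epsilon>0$.

The unknown *trace law* is the conditional distribution, given $(x,a)$, of an endpoint $\tau\in(0,B_\star]$ and a reward $R\in\{0,1\}$. A *draw* is a tuple $(x,a,\tau,R,U)$, where $U$ is uniform on $(0,1)$.

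**Assumption 1 (Sampling and regularity).** Draws are independent and identically distributed, and $U$ is independent of the rest of its draw. The trace law does not involve $\theta$ or $u$. The policy is differentiable, with common support and bounded score, and differentiation in $\theta$ commutes with expectation.

Put $Z=\psi(R-\beta)$. Differentiating the total mass of the policy gives $\mathbb E[\psi\mid x]=0$, so the policy gradient is
$$\gamma=\nabla_\theta\mathbb ER=\mathbb E[\psi R]=\mathbb EZ.$$

A trace ends in interval $\ell=\min\{k:\tau\le b_k\}$. Interval $k$ holds work $W_k=\min\{\tau,b_k\}-\min\{\tau,b_{k-1}\}$, which is executed when $U\le s_{hk}$. The endpoint is therefore seen when $O=\mathbf 1\{U\le s_{h\ell}\}$ equals one. Writing $\delta_{hk}$ for the unit vectors of $\mathbb R^{H\times K}$, the *record* of a draw is
$$
\begin{gathered}
v=\sum_k\mathbf 1\{U\le s_{hk}\}W_k\,\delta_{hk},\qquad D=c_0+\sum_k\mathbf 1\{U\le s_{hk}\}W_k,\\
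e=O\,\delta_{h\ell},\qquad g=OZ/s_{h\ell},\qquad m=\|g\|^2 .
\end{gathered}\tag{1}
$$
The allocation criteria are
$$
\Phi_n=C\{M+(n-1)\|\gamma\|^2\},\qquad F=\Phi_1,\qquad\text{where } C=\mathbb ED,\quad M=\mathbb Em. \tag{2}
$$
From now on, $\nabla$ is the gradient in $u$. At boundary schedules it is the gradient of the explicit formulas (4), as in the source paper.

## 3 HOW MANY RECORDS DOES UNBIASED FEEDBACK NEED?

An *$r$-record estimator* is a function of $r$ records and independent auxiliary randomness. The function and the law of this randomness may depend on the design, but not on the trace law. This is the source's requirement of a fixed observation kernel with no supplied unknown-law coefficients. We say that $r$ records *suffice* for a gradient if some such estimator is integrable and unbiased for it under every trace law.

For $n\ge3$ records, the feedback proposed by Anonymous (2027) is
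$$
H^{(n)}_\Phi=\frac1{n(n-1)}\sum_{i\ne j}m_j(v_i-D_ie_j)+\frac{1}{n(n-2)}\sum_{i,j,k\text{ distinct}}v_i\langle g_j,g_k\rangle. \tag{3}
$$

**Theorem 1 (Feedback and record order; Anonymous, 2027, Theorem 5).** *Under Assumption 1, the following statements hold.*

*(a) In every design, two records suffice for $\nabla F$ and three suffice for each $\nabla\Phi_n$. For $n\ge3$, we have $\mathbb EH^{(n)}_\Phi=\nabla\Phi_n$, and $H_\Phi^{(n)}$ can be computed from the records in $O(n(d+HK))$ arithmetic operations.*

*(b) Neither count can be lowered. There is a design in which one record does not suffice for $\nabla F$, and two records do not suffice for $\nabla\Phi_n$ for any $n>1$.*

Part (a) is the product rule with a separate record for each factor. For part (b), we hide a runtime bit in one program and a reward bit in each of two others. All gradient signal arrives after the first checkpoint. The first survival probability then affects only $C$, so the corresponding partial derivative is a runtime factor times a reward factor. An estimator's mean cannot couple bits that the estimator never sees together.

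The proof gives somewhat more than (b) states. It needs unbiasedness under only eight deterministic trace laws, and it works for any $K\ge2$ checkpoints and any schedule. The estimator may also read the complete, uncensored draws. Every fixed observation kernel applied to those draws is therefore covered.

## 4 OTHER DESIGNS AND LIMITS

Theorem 1 needs only one hard design. The source uses a uniform two-action policy with two checkpoints. The next statement includes that design and is not needed for Theorem 1.

**Proposition 2 (Arbitrary policies, baselines, and strata).** *Fix any design in which $\psi$ is not almost surely zero. Two records do not suffice for $\nabla\Phi_n$ when $n>1$. If $K\ge2$, one record does not suffice for $\nabla F$.*

The proof, in Appendix B, lets three random test cases play the role of the three programs.

Neither hypothesis can simply be dropped. If $\psi=0$, both criteria vanish. If $H=K=1$, formula (4) gives $F=c_0M+\mathbb E\tau\,\mathbb E\|Z\|^2$. Then $\nabla F=-c_0M$, and the single-record statistic $-c_0m$ is unbiased. Anonymous (2027, Appendix A.3) notes this exception for deterministic runtimes.

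## 5 RELATION TO PRIOR WORK

The model, the criterion $\Phi_n$, the estimator (3), and Theorem 1 are due to Anonymous (2027). The model builds on inverse weighting (Horvitz & Thompson, 1952), score-function gradients (Williams, 1992), and randomized truncation (Rhee & Glynn, 2015; Beatson & Adams, 2019). Our proof of part (a) condenses the source's argument, including its leave-one-out sums. The estimator is a U-statistic (Hoeffding, 1948), and we claim no new idea for that half.

The only earlier proof of part (b) that we know is in Appendix A.5 of the source. It uses the classical fact that the mean of an $r$-sample statistic has degree at most $r$ in the sampling law (Halmos, 1946). Aznag et al. (2026) use the same method for sample counts in peer prediction. Table 1 compares that proof with ours.

*Table 1: Ingredients of the two lower-bound proofs.*

| Ingredient | Anonymous (2027) | Appendix A.2 below |
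|---|---|---|
| Restriction on estimators | Expand a product of mixtures to bound a polynomial degree | $r$ draws involve at most $r$ programs |
| Hard instances | Two families of random trace laws | One table of deterministic traces |
| Gradient calculation | One per family, with $C$ and $M$ both varying | One in total, with only $C$ varying |

The principle behind our argument is also established. In design-based inference, a product of two outcomes that are never observed together has no unbiased estimator (Aronow & Samii, 2013; Harshaw et al., 2021, Proposition 1). In query complexity, the mean output of an algorithm that reads $r$ bits has degree at most $r$ in those bits (Nisan & Szegedy, 1994; Kaniewski et al., 2014, Theorem 9). It is a finite-population relative of Halmos's principle. What we add is the verification instance that reduces both record bounds to it.

## 6 DISCUSSION

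Each of the three records has a concrete role. One measures a cost. The other two measure rewards whose gradient contributions may reinforce or cancel each other, which matters for $\|\gamma\|^2$ but not for $M$. The third record is needed even when the verifier has no noise and nothing is censored. Like the original theorem, this conclusion concerns exact unbiasedness from a fixed number of fresh draws. It does not compare the variance or training performance of allocators.

## AI USE STATEMENT

This note was written by an AI system. Its proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

Appendices A and B give the full arguments. They use no numerical computation and no cited theorem.

## A PROOF OF THE RECORD-ORDER THEOREM

### A.1 One record for each factor

*Proof of Theorem 1(a).* Averaging (1) over $U$ replaces each indicator $\mathbf 1\{U\le s\}$ by $s$. Hence $\mathbb Eg=\mathbb EZ=\gamma$, which does not depend on $u$, and
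$$
\begin{aligned}
C&=c_0+\mathbb E\sum_k s_{hk}W_k, &\qquad \mathbb Ev&=\mathbb E\sum_k s_{hk}W_k\,\delta_{hk}=\nabla C,\\
M&=\mathbb E\frac{\|Z\|^2}{s_{h\ell}}, &\qquad \mathbb E[me]&=\mathbb E\frac{\|Z\|^2\,\delta_{h\ell}}{s_{h\ell}}=-\nabla M.
\end{aligned}\tag{4}
$$
The differentiation is termwise, since $C-c_0$ and $M$ are finite linear combinations of the functions $\exp(\pm u_{hk})$. For distinct records $i,j,k$, the product rule and independence give
$$
\nabla\Phi_n=M\nabla C+C\nabla M+(n-1)\|\gamma\|^2\nabla C
=\mathbb E\big[m_j(v_i-D_ie_j)+(n-1)v_i\langle g_j,g_k\rangle\big]. \tag{5}
$$
The bracket uses three records, and only two when $n=1$. For $n\ge3$, its average over ordered distinct triples is (3), so $\mathbb EH_\Phi^{(n)}=\nabla\Phi_n$.

Let the subscript $-i$ denote a sum over all records other than $i$. Summing (3) over $j$ and $k$ first gives
$$
H_\Phi^{(n)}=\frac1n\sum_i\left[\frac{v_i\,m_{-i}-D_i\,(me)_{-i}}{n-1}+v_i\,\frac{\|g_{-i}\|^2-m_{-i}}{n-2}\right].
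$$
Each leave-one-out sum is a batch total minus one term. The totals and the $n$ summands therefore take $O(n(d+HK))$ operations. □

### A.2 One bit for each program

*Proof of Theorem 1(b).* Take one prompt, one stratum, zero baseline, any $K\ge2$ checkpoints, and any survivals $s_1,\dots,s_K$. Use three programs with $\pi_\theta\propto(1,\exp\theta,\exp(-\theta))$ at $\theta=0$, so they are equally likely. Unknown bits $t,y,z\in\{0,1\}$ determine their traces.

| Program | Score $\psi$ | Endpoint $\tau$ | Reward $R$ |
|---|---|---|---|
| 1 | $0$ | $(1+t)\,b_1/2$ | $0$ |
| 2 | $1$ | $B_\star$ | $y$ |
| 3 | $-1$ | $B_\star$ | $z$ |

Here $\mathbb EW_1=b_1(5+t)/6$, $M=(y+z)/(3s_K)$, and $\gamma=(y-z)/3$. In (2), only the factor $C$ involves $u_1$. Thus (4) gives
$$
\frac{\partial\Phi_n}{\partial u_1}=\frac{s_1b_1(5+t)}6\left\{\frac{y+z}{3s_K}+(n-1)\frac{(y-z)^2}9\right\}. \tag{6}
$$
Write $\Delta_tf=f|_{t=1}-f|_{t=0}$, and likewise for $y$ and $z$. From (6),
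$$
\Delta_t\Delta_y\frac{\partial F}{\partial u_1}=\frac{s_1b_1}{18s_K}\ne0,\qquad
\Delta_t\Delta_y\Delta_z\frac{\partial\Phi_n}{\partial u_1}=-\frac{(n-1)s_1b_1}{27}\ne0\quad(n>1). \tag{7}
$$

Now let $S$ be any integrable estimator based on $r$ draws. Conditioning on the programs drawn,
$$
\mathbb ES=3^{-r}\sum_{a_1,\dots,a_r}\mathbb E[S\mid a_1,\dots,a_r], \tag{8}
$$
and each summand depends only on the bits of programs $a_1,\dots,a_r$. If $r=1$, each summand omits $t$ or $y$, so $\Delta_t\Delta_y\mathbb ES=0$. If $r=2$, each omits one of $t,y,z$, so $\Delta_t\Delta_y\Delta_z\mathbb ES=0$. By (7), one record cannot be unbiased for $\nabla F$ under all eight laws, and two cannot be unbiased for $\nabla\Phi_n$ when $n>1$. □

## B EXTENSION TO ARBITRARY DESIGNS

*Proof of Proposition 2.* Some coordinate of $\psi$ has a fixed strict sign on a set $A$ of pairs $(x,a)$ with positive probability. Hence $w=\mathbb E[\psi\mathbf 1_A]\ne0$.

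Let the verifier pick one of three cases uniformly, independently of $(x,a,U)$. Cases 1, 2, and 3 carry the bits $t$, $y$, and $z$. A case whose bit is zero fails at time $b_1$. When its bit is one, case 1 fails at $b_1/2$, while case 2 or 3 ends at $B_\star$ with reward $\mathbf 1_A$.

Equation (8) holds with cases in place of programs, so the same differences annihilate the means of one- and two-record estimators. Since differences commute with $\nabla$, it remains to show that $\Delta_t\Delta_y\Delta_z\Phi_n$ and $\Delta_t\Delta_yF$ have nonzero gradients.

The bit $t$ changes neither $Z$ nor $\ell$, so it leaves $M$ and $\gamma$ fixed. It lowers $C$ by $\rho=b_1\mathbb E[s_{h1}]/6>0$, whatever the values of $y$ and $z$. Therefore
$$
\Delta_t\Phi_n=-\rho\,\{M+(n-1)\|\gamma\|^2\}.
$$
The moment $M$ is a sum of one term per case, and $\gamma=(y+z)w/3$. It follows that
$$
\Delta_t\Delta_y\Delta_z\Phi_n=-\tfrac29(n-1)\|w\|^2\rho .
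$$
This has nonzero gradient for $n>1$, because the partial derivatives of $\rho$ sum to $\rho$.

For $K\ge2$, we have
$$
\Delta_t\Delta_yF=-\frac\rho3\,\mathbb E\left[\frac{\|\psi(\mathbf 1_A-\beta)\|^2}{s_{hK}}-\frac{\|\psi\beta\|^2}{s_{h1}}\right].
$$
Only the first fraction involves $u_{1K},\dots,u_{HK}$. The partial derivatives in these coordinates sum to $(\rho/3)\,\mathbb E[\|\psi(\mathbf 1_A-\beta)\|^2/s_{hK}]$. This is positive because $\mathbb E[\psi(\mathbf 1_A-\beta)]=w\ne0$. □
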